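\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\D}{\mathbb D}
\newcommand{\Rn}{\widehat{\mathcal R}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Deep Residual Networks Attain the Minimax Sup-Norm Rate and the Super-fast Rates of Audibert and Tsybakov, up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the regression function is $\beta$-smooth, the low-noise condition holds with exponent $q$, and the inputs satisfy the strong density assumption, local polynomial classifiers have excess risk $\mathcal O(n^{-\beta(1+q)/(2\beta+d)})$. We prove that empirical risk minimization (ERM) over deep neural networks attains this rate, up to logarithmic factors, for all $\beta$, $q$ and $d$. The networks are residual networks with sigmoid or softplus activation whose weights certify a Lipschitz bound. The loss is the square loss or the cross-entropy, with an optional $\ell_p$ penalty. The result follows from a stronger one: every approximate minimizer converges in \emph{supremum norm} at the minimax rate $n^{-\beta/(2\beta+d)}$, again up to logarithms. Under the hard-margin condition with margin $\delta$, the excess risk is exponentially small, and the exponent has the optimal power of $\delta$. For inputs on an analytic surface, $d$ is replaced by the dimension of the surface. A data-driven Lipschitz bound adapts to this dimension and to $\beta$ and $q$. In contrast, shallow ReLU networks with weight decay miss the sup-norm rate by a power of $n$ whenever $d\ge2$. The proof uses two extra residual blocks to repair a network locally without increasing its Lipschitz certificate.
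\end{abstract}

\section{Introduction}

This article concerns the speed at which neural network classifiers approach the Bayes risk. The classical benchmark is due to Audibert and Tsybakov \cite{AT}. Suppose that $\eta(x)=\E[Y\mid X=x]$ is $\beta$-H\"older on $[0,1]^d$, that $\Prob(0<|\eta(X)|\le t)\lesssim t^q$, and that $X$ has a density bounded above and below on a regular support. Then the sign of a local polynomial estimator has excess risk at most of order
\begin{equation}\label{eq:AT}
n^{-\frac{\beta(1+q)}{2\beta+d}}.
\end{equation}
This is ``super-fast'', that is, faster than $n^{-1}$, when $q>1+d/\beta$.

Tepakbong, Zhou and Zhou \cite{TZZ} asked whether neural networks are inferior to such traditional methods under margin conditions. Under additional assumptions on the risk landscape, they obtained super-fast polynomial rates in the hard-margin case $q=\infty$. For finite $q$ their exponent stays below one. They left open the questions of exponential rates, of other losses and of better suited architectures.

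The difficulty with \eqref{eq:AT} is that it rests on \emph{pointwise} accuracy. The usual analysis of ERM controls an average error, and all of that error could be located near the decision boundary. A local polynomial has an explicit formula which rules this out. A neural network has no such formula, and its parameters are shared by the whole input space. We show that, in a residual network with a Lipschitz constraint, minimizing the average loss nevertheless forces near-optimal accuracy at every point.

\subsection{Related works}

\paragraph{Classification.}
Least squares over deep networks attains the minimax $L^2$ rate up to logarithms \cite{SH,KL}. Through the comparison inequality of \cite[Lemma 5.2]{AT}, this gives the excess risk exponent $\frac{2\beta(1+q)}{(2\beta+d)(2+q)}$. With the hinge loss, Kim, Ohn and Kim \cite{KOK} obtain the exponent $\frac{\beta(1+q)}{\beta(2+q)+d}$. These bounds need no lower bound on the density. Both exponents are below one, and both are below that of \eqref{eq:AT} for every $q>0$. For $d=\beta=2$ and $q=1$ they equal $4/9$ and $1/2$, against $2/3$. The cross-entropy is studied in \cite{ZSZ}. Exponential rates for separated classes in the neural tangent kernel regime are proved in \cite{Hu}.

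\paragraph{Sup-norm rates.}
The minimax sup-norm rate is $(\log n/n)^{\beta/(2\beta+d)}$ \cite{Stone}. Schmidt-Hieber and Zamolodtchikov \cite{SZ} prove it for Lipschitz-constrained least squares, including wide ReLU networks, when $d=\beta=1$. Peng \cite{Peng} shows that least squares over a Lipschitz ball is optimal for $d\le2$ and polynomially suboptimal for $d\ge3$. He also treats ReLU networks with a Lipschitz constraint, with an added local branch, or with an oscillation penalty. Imaizumi \cite{Ima} uses adversarial training with responses corrected by a pilot estimator. Without a pilot, adversarial training is shown to be optimal for $d=1$ and $\beta\le1$ in \cite{Peng2}. Ding et al.\ \cite{Ding} obtain uniform rates for smooth networks constrained to have bounded derivatives of all orders. To our knowledge, neither the sup-norm rate nor \eqref{eq:AT} was known for a neural network ERM for all $\beta$ and $d$.

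\paragraph{Ideas that we use.}
Proving uniform bounds by perturbing a least squares estimator locally is the method of \cite{DFJ,SZ,Peng}. Our perturbation is a smooth relative of the cone perturbation in \cite{Peng}, where it is also observed that only the complexity of the perturbations matters. The fact that a risk minimizer cannot be improved by appending a small network is used in \cite{BGHKN} to prove multicalibration. Closure of norm-constrained networks under maxima and minima is used in \cite{Anil}. Our Lipschitz certificate is of the type studied in \cite{SV}; see \cite{Meu,Jaf} for non-expansive residual blocks and $\ell_\infty$ contractions.

\subsection{Our Contributions}

\begin{itemize}
\item Theorem~\ref{thm:local} bounds the error of ERM on every small cube simultaneously. It holds for every input distribution and does not depend on the depth or the width.
\item Theorems~\ref{thm:sup} and \ref{thm:rates} give the minimax sup-norm rate and the rate \eqref{eq:AT}, up to logarithms, for all $\beta,q,d$ and for both losses. Theorem~\ref{thm:adapt} does so without knowledge of $\beta$, $q$ or the intrinsic dimension.
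\item Theorem~\ref{thm:hard} gives the rate $\exp(-n\delta^{2+d/\beta}/\mathrm{polylog}(1/\delta))$ under a hard margin $\delta$, and shows that the power of $\delta$ is optimal.
\item Theorem~\ref{thm:shallow} exhibits a standard network estimator which is nearly minimax in $L^2$ and polynomially suboptimal in sup-norm.
\end{itemize}
The upper bounds need only a weak form of local optimality, which can be reached in time polynomial in $n$ (Proposition~\ref{prop:stat}).

\subsection{Notations}

We write $|x|$ for the maximum norm on $\R^d$ or $\mathbb C^d$, and $|x|_p^p=\sum_i|x_i|^p$ with $0^0=0$. For a matrix, $\|W\|=\max_i\sum_j|W_{ij}|$. The closed balls for $|\cdot|$ are the real cube $Q(x,r)$ and the complex polydisc $\D(x,r)$. We set $\sgn(0)=1$ and $\X=[0,1]^d$. The class $\mathcal C^\beta(M)$ consists of the functions on $\X$ whose partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $M$, those of the top order being $(\beta+1-\lceil\beta\rceil)$-H\"older with constant $M$.

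The letters $c,C,a$ denote positive constants which may change from line to line. They never depend on the sample size $n$, the Lipschitz level $R$, the margin $\delta$, or the size of the network.

\section{Problem setting}

We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)\in\X\times\{-1,1\}$. The law of $X$ is $\rho_X$. The excess misclassification risk of $\sgn f$ is
\[
\mathcal E(f)=\E\big[|\eta(X)|\,\mathbf 1\{\sgn f(X)\ne\sgn\eta(X)\}\big].
\]

\subsection{Empirical Risk Minimization}

The empirical risk is $\Rn(f)=\frac1n\sum_i\ell(y_i,f(x_i))$, where
\[
\ell(y,t)=\tfrac12(y-t)^2\qquad\text{or}\qquad \ell(y,t)=\log(1+e^{-2yt}).
\]
Up to a term free of $t$, we have $\ell(y,t)=\Lambda(t)-yt$ with $\Lambda(t)=t^2/2$ or $\Lambda(t)=\log(2\cosh t)$. In both cases $0<\Lambda''\le1$. The population minimizer $f^*$ solves $\Lambda'(f^*)=\eta$. Thus $f^*=\eta$ for the square loss and $f^*=\operatorname{artanh}\eta$ for the cross-entropy.

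\subsection{Hypothesis Spaces of Residual Networks}

\subsubsection{Networks with a Lipschitz certificate}

The activation $\sigma$ is the sigmoid $1/(1+e^{-t})$ or the softplus $\log(1+e^t)$. Both satisfy $0<\sigma(t)\le e^t$, $0<\sigma'\le1$ and $\sigma(0)\ge1/2$. A residual network with parameters $\theta=(W_0,B_0,(V_l,W_l,B_l)_{1\le l\le L})$ computes
\[
z_0=W_0x+B_0,\qquad z_l=z_{l-1}+V_l\,\sigma(W_lz_{l-1}+B_l)\quad(1\le l\le L).
\]
We call the coordinates of $z_l$ \emph{channels}. The output $f_\theta(x)$ is the first channel of $z_L$. For diagonal matrices $D_l$ with entries in $[0,1]$, put
\[
J_0=W_0,\qquad J_l=(I+V_lD_lW_l)J_{l-1}.
\]
The Jacobian of $z_l$ always has this form.

\begin{definition}
$\Theta_R$ is the set of networks, of any finite depth and widths, such that
\begin{equation}\label{eq:cert}
\|J_l\|\le R\quad\text{and}\quad\|W_lJ_{l-1}\|\le2R\qquad\text{for all $l$ and all $D_1,\dots,D_L$.}
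\end{equation}
Its subset $\Theta^{\rm lay}_R$ is defined by $\|W_0\|\le R$ and the layerwise conditions
\begin{equation}\label{eq:lay}
\|W_l\|\le2\quad\text{and}\quad\|I+V_lD_lW_l\|\le1\qquad\text{for all $l\ge1$ and all $D_l$.}
\end{equation}
\end{definition}

These conditions involve only the weights, and they imply that $f_\theta$ is $R$-Lipschitz.

\subsubsection{$\ell_p$ Regularization}

Fix $0\le p<\infty$ and $\lambda\ge0$. An \emph{$\varepsilon$-minimizer} is a network which solves
\begin{equation}\label{eq:erm}
\inf_{\theta\in\Theta_R}\ \Rn(f_\theta)+\lambda|\theta|_p^p
\end{equation}
up to an additive error $\varepsilon$. All our results also hold when the infimum is taken over $\Theta_R^{\rm lay}$.

\subsubsection{Patches}

We will compare a minimizer with finitely many local modifications of itself. To define them, fix an integer $s\ge1$ and a number $M\ge1$, which are upper bounds on the smoothness and the norm of $f^*$. The next lemma is standard (cf.\ \cite{Mha}). All proofs are in the last section.

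\begin{lemma}\label{lem:taylor}
There are $N$, $G_0$ and $(w_i,c_i)_{i\le N}$ with $|w_i|_1\le1$, depending only on $(d,s,M)$, with the following property. For all $0<\beta\le s$, $f^*\in\mathcal C^\beta(M)$, $x_0\in\X$ and $R\ge1$, some function
\begin{equation}\label{eq:g}
g(x)=\sum_{i=1}^N\alpha_i\,\sigma(w_i\cdot(x-x_0)+c_i),\qquad\alpha\in R^{-s}\mathbb Z^N,\quad|\alpha|_1\le G_0,
\end{equation}
satisfies $|g(x)-f^*(x)|\le C(|x-x_0|^\beta+R^{-s})$ on $\X$.
\end{lemma}

Let $G\ge M$ be a constant which bounds all the functions \eqref{eq:g} on $\X$. Set
\[
\tau=R^{-2s-d},\qquad A=4\log(1/\tau),\qquad K=16dA,\qquad t_0=\log(8d).
\]
From now on $R\ge R_0$. Here $R_0\ge9$ depends only on $(d,s,M)$, and is large enough for the finitely many comparisons between these quantities used below, such as $2G_0\le K\le R$. Given $x_0$, define the \emph{window} $Q=Q(x_0,t_0K/R)\cap\X$ and the \emph{barrier}
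\[
b(x)=\frac K{4d}\sum_{j=1}^d\sum_{\pm}\Big[\sigma\Big(\pm\frac{R(x-x_0)_j}K-t_0\Big)-\sigma(-t_0)\Big].
\]
Outside $Q$ one of the $2d$ arguments is nonnegative, while $2d\sigma(-t_0)\le1/4$. Hence
\begin{equation}\label{eq:b}
|b(x)|\le\tfrac R2|x-x_0|\ \text{ on }\X,\qquad b\ge A\ \text{ on }\X\setminus Q.
\end{equation}

\begin{definition}
A \emph{patch} $T$ at level $R$ is given by a center $x_0\in\X\cap R^{-1}\mathbb Z^d$ and a function $g$ of the form \eqref{eq:g}. It acts by
\begin{equation}\label{eq:patch}
Tf=f+\varphi_f,\qquad\varphi_f=\tfrac14\sigma(g-f-b)-\tfrac14\sigma(f-g-b).
\end{equation}
A network $\theta$ is \emph{$(R,\gamma)$-stationary} if $\theta\in\Theta_R$ and $\Rn(f_\theta)\le\Rn(Tf_\theta)+\gamma$ for every patch $T$ at level $R$.
\end{definition}

A patch moves $f$ towards $g$ near $x_0$. There are at most $R^C$ patches at level $R$. Their key property is that they preserve the constraint exactly, even when it is active.

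\begin{lemma}\label{lem:closed}
Let $\theta\in\Theta_R$ and let $T$ be a patch at level $R$. Then $Tf_\theta=f_{\theta'}$ for some $\theta'\in\Theta_R$ with two more blocks, $N+3d$ more channels, and $|\theta'|_p^p\le|\theta|_p^p+CR^p$. The same holds for $\Theta_R^{\rm lay}$.
\end{lemma}

\begin{proposition}\label{prop:stat}
The following holds for every sample.
\begin{enumerate}
\item[(i)] Every $\varepsilon$-minimizer of \eqref{eq:erm} is $(R,\varepsilon+C\lambda R^p)$-stationary.
\item[(ii)] Restrict \eqref{eq:erm} to depth $2m$ and widths $(N+3d)m$. For all integers $m\ge1$ with at most $1/\varepsilon$ exceptions, every $\varepsilon$-minimizer of the restricted problem is $(R,2\varepsilon+C\lambda R^p)$-stationary.
\item[(iii)] For $0<\gamma\le1$, an $(R,\gamma)$-stationary network can be computed with $nR^C/\gamma$ arithmetic operations and evaluations of $\sigma$ and $\ell$.
\end{enumerate}
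\end{proposition}

\subsection{Technical Assumptions}

\begin{itemize}
\item[\textbf{(A1)}] \emph{Smoothness.} $f^*\in\mathcal C^\beta(M)$ for some $0<\beta\le s$.
\item[\textbf{(A2)}] \emph{Strong density in dimension $k\le d$.} For some constants $0<c_0\le1\le C_0$, we have $X=\Phi(U)$, where:
\begin{itemize}
\item the law $\nu$ of $U$ has a density on $[0,1]^k$ bounded by $C_0$, and $\nu(Q(v,r))\ge c_0r^k$ for all $v\in\supp\nu$ and $r\le1$;
\item the map $\Phi:[0,1]^k\to\X$ satisfies $|\Phi(v)-\Phi(v')|\ge c_0|v-v'|$, and extends to a holomorphic $C_0$-Lipschitz map on the complex $c_0$-neighborhood of $[0,1]^k$.
\end{itemize}
\item[\textbf{(A3)}] \emph{Low noise.} $\Prob(0<|\eta(X)|\le t)\le C_1t^q$ for all $t>0$, where $q\ge0$.
\item[\textbf{(A4)}] \emph{Hard margin.} $|\eta(X)|\ge\delta>0$ almost surely.
\end{itemize}

The strong density assumption of \cite{AT} implies (A2) with $k=d$ and $\Phi$ the identity. The support may have many components, and the density may be discontinuous. The estimator knows neither $\nu$ nor $\Phi$. We assume nothing about the risk landscape.

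\section{Main results}

\subsection{A local upper bound for arbitrary input distributions}

\begin{theorem}\label{thm:local}
Assume (A1). There is a constant $a=a(d,s,M)$ such that for all $R\ge R_0$, $n\ge1$ and $u\ge1$, the following holds with probability at least $1-e^{-u}$. For every $\gamma\ge0$, every $(R,\gamma)$-stationary $\theta$ and every $x\in\X$,
\[
\int_{Q(x,1/R)}\min\{(f_\theta-f^*)^2,1\}\,d\rho_X\le(\log R)^a\left[\frac{\rho_X\big(Q(x,\frac{a\log R}{R})\big)+R^{-d}}{R^{2\beta}}+\frac un+\gamma\right].
\]
\end{theorem}

Each cube thus pays only for its own bias and for a parametric variance term. The error made elsewhere plays no role.

\subsection{Sup-norm and super-fast rates}

\subsubsection{Upper bounds}

Our main result turns this estimate into a uniform one.

\begin{theorem}\label{thm:sup}
Assume (A1) and (A2). There is a constant $a$ such that for all $R\ge R_0$, $n\ge1$ and $u\ge1$, with probability at least $1-e^{-u}$, for every $\gamma\ge0$ every $(R,\gamma)$-stationary $\theta$ satisfies
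\[
\sup_{x\in\supp\rho_X}\min\{|f_\theta(x)-f^*(x)|,1\}\le(\log R)^a\left[R^{-\beta}+\sqrt{R^k\Big(\frac un+\gamma\Big)}\,\right].
\]
\end{theorem}

Up to the logarithm, this is the deviation inequality of a local polynomial estimator with bandwidth $1/R$. For the square loss, both theorems hold with the same proofs for any response $Y\in[-1,1]$. Write
\[
\mu_n=n^{-\beta/(2\beta+k)}.
\]

\begin{theorem}\label{thm:rates}
Assume (A1) and (A2), fix $\kappa\ge0$, and let $R=n^{1/(2\beta+k)}$. Let $\hat f$ be the output of an $\varepsilon$-minimizer of \eqref{eq:erm}, where $\varepsilon+\lambda R^p\le(\log n)^\kappa/n$. Then for $n\ge n_0$, with probability at least $1-2e^{-\log^2n}$,
\begin{equation}\label{eq:suprate}
\sup_{\supp\rho_X}|\hat f-f^*|\le(\log n)^{a+\kappa/2}\mu_n.
\end{equation}
If (A3) also holds, then
\begin{equation}\label{eq:exrate}
\E\,\mathcal E(\hat f)\le C(\log n)^{(a+\kappa/2)(1+q)}\;n^{-\frac{\beta(1+q)}{2\beta+k}}.
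\end{equation}
The constants $n_0,a,C$ depend only on $d$, $\kappa$ and the parameters in the assumptions.
\end{theorem}

The level $R$ can be chosen from the data. Let $\mathcal G$ be the set of powers of two in $[R_0,n]$. For $R\in\mathcal G$, let $\hat\theta_R$ be a $\frac1n$-minimizer of \eqref{eq:erm} with $\lambda\le1/(nR^p)$. We select the first of these networks which no finer patch improves significantly:
\[
\hat R=\min\Big\{R\in\mathcal G:\ \hat\theta_R\text{ is }\big(R',\tfrac{(\log n)^\kappa}n\big)\text{-stationary for all }R'\in\mathcal G\text{ with }R'\ge R\Big\}.
\]
For $\kappa>0$ and large $n$, this set contains $\max\mathcal G$ by Proposition~\ref{prop:stat}.

\begin{theorem}\label{thm:adapt}
There is $\kappa_0=\kappa_0(d,s,M)$ such that for every $\kappa\ge\kappa_0$, the conclusions of Theorem~\ref{thm:rates} hold for the network $\hat\theta_{\hat R}$, under the same assumptions on the distribution.
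\end{theorem}

\subsubsection{Lower bounds}

Take $k=d$. The rate \eqref{eq:suprate} is minimax optimal up to logarithms \cite{Stone}. The rate \eqref{eq:exrate} matches \eqref{eq:AT} up to logarithms for every $q$. When $q\beta\le d$, no classifier improves on \eqref{eq:AT} \cite[Theorem 3.5]{AT}.

Sup-norm optimality is not shared by every good network estimator. Consider shallow ReLU networks $f_\theta(x)=\sum_{i\le W}\alpha_i(w_i\cdot x+c_i)_+$ trained by minimizing
\begin{equation}\label{eq:shallow}
\frac1n\sum_{i=1}^n(y_i-f_\theta(x_i))^2+\lambda\mathcal V(\theta),\qquad\mathcal V(\theta)=\sum_{i\le W}|\alpha_i|\,|(w_i,c_i)|_2.
\end{equation}
This penalty is equivalent to weight decay. Yang and Zhou \cite{YZ}, who work on the unit ball, show that the clipped estimator is minimax in $L^2$, up to a logarithm, for $\beta<(d+3)/2$.

\begin{theorem}\label{thm:shallow}
Let $d\ge2$, let $X$ be uniform on $\X$, and put $d'=\frac{2d(d+1)}{d+3}>d$. There are $c$ and $n_0$, depending only on $(d,\beta)$, with the following property. For all $n\ge n_0$, $W\ge n$ and $\lambda\ge0$, and any measurable choice $\hat f$ of a minimizer of \eqref{eq:shallow}, there is $\eta\in\mathcal C^\beta(1)$ such that
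\[
\Prob\Big(\sup_\X|\hat f-\eta|>c\,n^{-\beta/(2\beta+d')}\Big)\ge\tfrac12.
\]
This remains true if $\hat f$ is clipped to $[-1,1]$ after training.
\end{theorem}

\subsection{The exponent under the hard-margin condition}

\begin{theorem}\label{thm:hard}
Assume (A1), (A2) and (A4). With $a$ as in Theorem~\ref{thm:sup}, let $R\ge R_0$ be minimal such that $(\log R)^aR^{-\beta}\le\delta/3$, and let $\omega=\delta^2/(9R^k(\log R)^{2a})$. If $\hat f$ is the output of an $(R,\omega)$-stationary network, then for all $n\ge1$,
\[
\E\,\mathcal E(\hat f)\le\Prob\big(\mathcal E(\hat f)>0\big)\le e^{1-n\omega},\qquad\text{and}\qquad\omega\ge\frac{c\,\delta^{2+k/\beta}}{\log^C(e/\delta)}.
\]
Conversely, let $k=d$, and let $1/c_0$ and $C_0$ be large enough in terms of $d$. For all small $\delta$, every classifier has expected excess risk at least $c\,\delta^{1+d/\beta}\exp(-Cn\delta^{2+d/\beta})$ under some distribution satisfying (A1), (A2) and (A4).
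\end{theorem}

The upper bound applies to \eqref{eq:erm} whenever $\varepsilon+C\lambda R^p\le\omega$. With $p=0$ and $\lambda$ of order $\omega$, the minimizers have $\mathcal O(1/\omega)$ nonzero parameters, whatever the sample size.

\section{Conclusion and discussion}

Under the assumptions of Audibert and Tsybakov, ERM over Lipschitz-certified residual networks matches local polynomials up to logarithms: in sup-norm, under the low-noise condition, and in the exponent under a hard margin. Two properties are responsible. Skip connections allow a local repair at no cost in the constraint. The smooth activation turns the same constraint into a bound on a complex neighborhood, which excludes narrow spikes. Several questions remain.

\begin{itemize}
\item \textbf{Logarithmic factors.} Our exponent $a$ grows with $d$, and we have not optimized it. We do not know whether the exact rates are attained.
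\item \textbf{Other architectures.} The proof does not cover ReLU, non-monotone activations such as GELU, or networks without skip connections under layerwise norm bounds.
\item \textbf{Gradient descent.} We reach stationarity by adding blocks greedily. We have not shown that gradient descent on a fixed architecture reaches it.
\end{itemize}

\section{Proofs}

In Sections~\ref{sec:p1}--\ref{sec:p3}, all constants depend only on $(d,s,M)$.

\subsection{Proofs of Lemmas \ref{lem:taylor} and \ref{lem:closed} and of Proposition \ref{prop:stat}}\label{sec:p1}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
The Taylor polynomial of degree $s-1$ of $v\mapsto\sigma(w\cdot v+c)$ at $0$ is $\sum_{j<s}\sigma^{(j)}(c)(w\cdot v)^j/j!$. Consider the span of these polynomials over $|w|_1\le1$ and $c\in\R$. Replacing $w$ by $tw$ for $t\in[0,1]$ shows that each summand lies in the span. No derivative of $\sigma$ vanishes identically, and powers of linear forms span the polynomials. So the span contains all polynomials of degree less than $s$, and we choose $(w_i,c_i)_{i\le N}$ giving a basis.

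The Taylor polynomial of $f^*$ at $x_0$, of degree $\lceil\beta\rceil-1$, has bounded coefficients in this basis. Round them towards zero to multiples of $R^{-s}$, and apply Taylor's theorem to $g$ and to $f^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
Add to the input layer $d$ channels $\xi=R(x-x_0)$ and $N+2d$ channels $\zeta_i=0$. The old blocks neither read nor modify them. This preserves membership of $\Theta_R$ and of $\Theta_R^{\rm lay}$. It now suffices to append two blocks which satisfy \eqref{eq:lay}.

Since $K\le R$, each of the $N+2d$ neurons in $g$ and $b$ has the form $\sigma(h_i\cdot\xi+c_i')$ with $|h_i|_1\le1/K$. The first block is
\[
\zeta_i\leftarrow\zeta_i+K\sigma(h_i\cdot\xi-\zeta_i/K+c_i')\qquad(i\le N+2d).
\]
As $\zeta_i=0$ on entry, it stores $K$ times the $i$-th neuron in $\zeta_i$. Here $\|W\|\le2/K$. The row of $I+VDW$ belonging to $\zeta_i$ has $\ell_1$ norm $(1-D_{ii})+KD_{ii}|h_i|_1\le1$, and the other rows are those of $I$.

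Both $g$ and $b$ are now affine functions of $\zeta$. Their coefficient vectors have $\ell_1$ norms $|\alpha|_1/K\le1/2$ and $1/2$. The second block has two neurons and applies \eqref{eq:patch} to the first channel. Here $\|W\|\le2$. The first row of $I+VDW$ has diagonal entry $1-(D_{11}+D_{22})/4\ge0$, and its other entries have absolute sum at most $(D_{11}+D_{22})/4$. So \eqref{eq:lay} holds.

We have added at most $C$ nonzero parameters, each of absolute value at most $R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
Part (i) is immediate from Lemma~\ref{lem:closed}.

For (ii) we argue as in \cite{BGHKN}. The infimum $I_m$ of the restricted problem lies in $[0,1]$, as the zero network shows. It is nonincreasing in $m$, by padding with zeros. Hence $I_m-I_{m+1}>\varepsilon$ for at most $1/\varepsilon$ values of $m$. By Lemma~\ref{lem:closed}, a patch maps a network of size $m$ to one of size $m+1$, and the claim follows.

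For (iii), start from the zero network. Apply a patch which lowers $\Rn$ by more than $\gamma$ as long as one exists. There are at most $1/\gamma$ such steps, and each search examines at most $R^C$ patches at $n$ points.
\end{proof}

\subsection{Preliminary results}

The first lemma shows that the Lipschitz certificate also controls the network at complex inputs, uniformly in the depth and the width.

\begin{lemma}\label{lem:hol}
If $\theta\in\Theta_R$, then $f_\theta$ extends holomorphically to $\{z\in\mathbb C^d:|\im z|<1/R\}$, and
\[
|f_\theta(z)-f_\theta(x)|\le2d\qquad\text{for all }x\in\R^d,\ z\in\D(x,\tfrac1{2R}).
\]
\end{lemma}

\begin{proof}
Both activations are holomorphic on the strip $\{t+iy:|y|<\pi\}$. For $|y|\le2$, the number $\im\sigma(t+iy)$ lies between $0$ and $y$. For the softplus this holds because it equals $\arg(1+e^te^{iy})$. For the sigmoid it equals $\sin y/(2\cosh t+2\cos y)$, which has the sign of $y$ and modulus at most $\frac12\tan(|y|/2)\le|y|$.

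Let $|\im z|<1/R$. Suppose inductively that $z_{l-1}$ is holomorphic and that $\im z_{l-1}=J_{l-1}\im z$ for some $D_1,\dots,D_{l-1}$ depending on $z$. By \eqref{eq:cert}, the pre-activations of block $l$ have imaginary parts of modulus less than $2$. Hence $z_l$ is holomorphic, and $\sigma$ multiplies these imaginary parts by a diagonal matrix $D_l$ with entries in $[0,1]$. Thus $\im z_l=J_l\im z$. In particular $|\im f_\theta(z)|\le1$.

A function $F$ holomorphic near a closed disc of radius $r$ satisfies $\pi r|F'(0)|=|\int_0^{2\pi}\im F(re^{it})e^{-it}dt|$. Letting $r\uparrow1/(2R)$ gives $|\partial_jf_\theta(z)|\le4R$ whenever $|\im z|\le1/(2R)$. Integrate along the segment from $x$ to $z$.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $Q$ be the window with center $x_0$. The class $\{f_\theta|_Q:\theta\in\Theta_R,\ |f_\theta(x_0)|\le A^2\}$ has a $\tau^2$-cover in sup-norm with at most $\exp(CA^{2d+1})$ elements.
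\end{lemma}

\begin{proof}
Cover $Q$ by $CA^d$ cubes of radius $1/(4R)$ centered in $Q$. By Lemma~\ref{lem:hol} and Cauchy's estimate on complex lines, the homogeneous part of degree $j\ge1$ of the Taylor series at a center is at most $2d\,2^{-j}$ on the corresponding cube. So $f_\theta$ is within $\tau^2/2$ of a polynomial of degree $m\le CA$ on that cube. These polynomials are bounded there by $CA^2$, and they lie in a space of dimension at most $(m+1)^d$. They are therefore covered by $(CA^2/\tau^2)^{(m+1)^d}$ balls of radius $\tau^2/2$. Take the product over the cubes.
\end{proof}

We denote by $\bar t$ the number $t$ clipped to $[-A,A]$. The next lemma bounds the gain from a patch below by the excess loss of $g-\bar\varphi_f$ over $g$. This quantity involves $f$ only inside the window.

\begin{lemma}\label{lem:exchange}
For every patch, every function $f$, and all $x\in\X$ and $y\in\{-1,1\}$,
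\[
\ell(y,f)-\ell(y,Tf)\ge\big[\ell(y,g-\bar\varphi_f)-\ell(y,g)\big]\mathbf 1_Q-\tau,
\]
where all functions are evaluated at $x$. If $x\notin Q$ and $|g-f|\le A/2$, then $|\ell(y,f)-\ell(y,Tf)|\le\tau$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:phi}
\varphi_f=\frac14\int_{-(g-f)}^{g-f}\sigma'(t-b)\,dt=\vartheta\,(g-f)\qquad\text{for some }\vartheta\in[0,\tfrac12].
\end{equation}
Both losses satisfy $|\partial_t\ell(y,t)|\le2+|t|$ and
\begin{equation}\label{eq:shrink}
\ell(y,t')\le\ell(y,t)+e^{-2|t'|}\qquad\text{if }1\le t'\le t\text{ or }t\le t'\le-1.
\end{equation}
Indeed, $\ell(y,t')\le\ell(y,t)$, except for the cross-entropy with $yt>0$. In that case $\ell(y,t')\le e^{-2|t'|}$.

Let $x\in Q$. By \eqref{eq:phi}, $Tf=(1-\vartheta)f+\vartheta g$ and $g-\varphi_f=\vartheta f+(1-\vartheta)g$. Convexity gives
\[
\ell(y,Tf)+\ell(y,g-\varphi_f)\le\ell(y,f)+\ell(y,g).
\]
If $|\varphi_f|>A$, then by \eqref{eq:shrink} replacing $g-\varphi_f$ by $g-\bar\varphi_f$ increases the loss by at most $e^{-2(A-G)}\le\tau$.

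Let $x\notin Q$, so that $b\ge A$ by \eqref{eq:b}. If $|g-f|\le A/2$, then $|\varphi_f|\le e^{-A/2}=\tau^2$, and the loss changes by at most $(3+G+A)\tau^2\le\tau$. Suppose that $|g-f|>A/2$. The value $Tf$ lies between $f$ and $(f+g)/2$. So it has the sign of $f$, and $|f|\ge|Tf|\ge A/4-G\ge1$. By \eqref{eq:shrink}, $\ell(y,Tf)\le\ell(y,f)+e^{2G}\tau^2\le\ell(y,f)+\tau$.
\end{proof}

The last ingredient is a standard concentration bound. Write $\|\psi\|_Q^2=\int_Q\psi^2d\rho_X$.

\begin{lemma}\label{lem:bern}
Let $g:Q\to[-G,G]$ satisfy $|g-f^*|\le B$ on $Q$. Let $\Psi$ be a class of functions $Q\to[-A,A]$ with a $\tau^2$-cover of size $e^H$. Put $Z_\psi(x,y)=[\ell(y,g(x)+\psi(x))-\ell(y,g(x))]\mathbf 1_Q(x)$. For $u\ge1$, with probability at least $1-e^{-u}$, all $\psi\in\Psi$ satisfy
\[
\frac cA\|\psi\|_Q^2-\Delta\le\frac1n\sum_{i=1}^nZ_\psi(x_i,y_i)\le C\|\psi\|_Q^2+\Delta,\qquad\Delta=C\Big[AB^2\rho_X(Q)+\frac{A^3(H+u)}n+\tau\Big].
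\]
\end{lemma}

\begin{proof}
On $Q$ we have
\[
\E[Z_\psi\mid X]=\big[\Lambda(g+\psi)-\Lambda(g)-\Lambda'(g)\psi\big]+\big(\Lambda'(g)-\Lambda'(f^*)\big)\psi.
\]
The last term has modulus at most $B|\psi|$. The bracket is at most $\psi^2/2$. Since $\Lambda$ is convex and $\Lambda''\ge c$ on $[-G-1,G+1]$, the bracket is at least $c\min\{\psi^2,|\psi|\}\ge c\psi^2/A$. Therefore
\[
\frac cA\|\psi\|_Q^2-CAB^2\rho_X(Q)\le\E Z_\psi\le\|\psi\|_Q^2+B^2\rho_X(Q).
\]
Moreover $|Z_\psi|\le2A|\psi|\le2A^2$. We may assume that the cover takes values in $[-A,A]$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-u}$, every $\psi$ in the cover satisfies
\[
\Big|\frac1n\sum_iZ_\psi(x_i,y_i)-\E Z_\psi\Big|\le CA\|\psi\|_Q\sqrt{\frac{H+u}n}+\frac{CA^2(H+u)}n\le\frac c{2A}\|\psi\|_Q^2+\frac{CA^3(H+u)}n.
\]
Passing from the cover to $\Psi$ changes $Z_\psi$ and $\|\psi\|_Q^2$ by at most $2A\tau^2\le\tau$.
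\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}\label{sec:p3}

Fix a center $x_0$ and take the function $g$ given by Lemma~\ref{lem:taylor}. This patch does not depend on the sample. On its window, $|g-f^*|\le B:=CA^sR^{-\beta}$.

We claim that $\Psi=\{-\bar\varphi_{f_\theta}|_Q:\theta\in\Theta_R\}$ has a $\tau^2$-cover with $H\le CA^{2d+1}$. The value $\bar\varphi_f(x)$ is a $1$-Lipschitz function of $f(x)$. So Lemma~\ref{lem:entropy} takes care of the networks with $|f(x_0)|\le A^2$. Suppose that $|f(x_0)|>A^2$. On $Q$, both $|f-f(x_0)|$ and $|b|$ are at most $t_0K\le CA$. Hence $g-f$ has constant sign there, and $|g-f|\ge|b|+5A$. For the softplus this gives $|\bar\varphi_f|=A$. For the sigmoid it gives $\big||\bar\varphi_f|-\frac14\big|\le e^{-5A}$. Two constant functions thus cover all remaining networks, which proves the claim.

Apply Lemma~\ref{lem:bern} at each of the at most $(R+1)^d$ centers, with $u+d\log(R+1)$ in place of $u$. All conclusions hold together with probability at least $1-e^{-u}$. Let $\theta$ be $(R,\gamma)$-stationary and let $f=f_\theta$. By Lemma~\ref{lem:exchange},
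\[
\frac1n\sum_iZ_{-\bar\varphi_f}(x_i,y_i)\le\Rn(f)-\Rn(Tf)+\tau\le\gamma+\tau.
\]
The lower bound in Lemma~\ref{lem:bern} then yields
\begin{equation}\label{eq:phibound}
\|\bar\varphi_f\|_Q^2\le CA^2B^2\rho_X(Q)+\frac{CA^4(A^{2d+1}+u)}n+CA(\gamma+\tau).
\end{equation}

Given $x\in\X$, choose a center with $|x-x_0|\le1/R$. The set $Q(x,1/R)\cap\X$ is contained in $Q$, and $|b|\le1$ on it by \eqref{eq:b}. As $\sigma'\ge c$ on $[-2,2]$, formula \eqref{eq:phi} gives $|\bar\varphi_f|\ge c\min\{|g-f|,1\}$ there. Consequently, on this set,
\[
\min\{(f-f^*)^2,1\}\le C\bar\varphi_f^{\,2}+2B^2.
\]
Integrate and use \eqref{eq:phibound}. The theorem follows, because $A\le C\log R$, $\tau\le R^{-2\beta-d}$ and $Q\subset Q(x,C\log R/R)$. Constants are absorbed into $(\log R)^a$ since $\log R\ge2$. \qed

\subsection{Proof of Theorem \ref{thm:sup}}

We use the multivariate Remez inequality \cite{BG}. If $P$ is a real polynomial of degree at most $m$, $S\subset\R^k$ is a convex body, and $E\subset S$ has positive Lebesgue measure $|E|$, then
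\[
\sup_S|P|\le(4k|S|/|E|)^m\sup_E|P|.
\]
It implies that smallness of an analytic function propagates from sets of positive measure (cf.\ \cite{Ves}). Applying this fact once would lose a power of the error. We iterate it over a doubly logarithmic number of scales, and lose only logarithms.

\begin{lemma}\label{lem:prop}
Let $\nu$ be as in (A2), $v\in\supp\nu$, $0<r_0\le1$ and $0<\epsilon\le1/e$. Let $F$ be holomorphic near $\D(v,r_0)$, real at real points, and bounded by $1$ on $\D(v,r_0)$. If $\int_{Q(v,r_0)}F^2d\nu\le\epsilon^2r_0^k$, then $|F(v)|\le C\epsilon\log^C(1/\epsilon)$, where $C=C(k,c_0,C_0)$.
\end{lemma}

\begin{proof}
A univariate polynomial of degree $m$ which is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^m$ on the unit disc, by Bernstein's lemma. Apply this in each coordinate and combine it with the Remez inequality. We obtain $\Gamma=\Gamma(k,c_0,C_0)\ge2$ such that
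\begin{equation}\label{eq:remez}
\sup_{\D(v,r)}|P|\le\Gamma^m\sup_E|P|
\end{equation}
for every real polynomial $P$ of degree at most $m$ and every $E\subset Q(v,r)$ with $|E|\ge c_0r^k/(2C_0)$. Put
\[
r_j=\Gamma^{-2j}r_0,\qquad M_j=\sup_{\D(v,r_j)}|F|,\qquad j_*=\lceil\log_2\log(1/\epsilon)\rceil,\qquad t=\sqrt{2/c_0}\;\Gamma^{kj_*}\epsilon.
\]

Let $1\le j\le j_*$. By Markov's inequality, the part of $Q(v,r_0)$ where $|F|>t$ has $\nu$-measure at most $c_0r_{j_*}^k/2$. So $E_j=Q(v,r_j)\cap\{|F|\le t\}$ has $\nu$-measure at least $c_0r_j^k/2$, and \eqref{eq:remez} applies to it with $r=r_j$. By Cauchy's estimate, the Taylor polynomial of $F$ of degree $m$ at $v$ is within $\Gamma^{-2m}M_{j-1}$ of $F$ on $\D(v,r_j)$. Hence, for every integer $m\ge0$,
\[
M_j\le\Gamma^m(t+\Gamma^{-2m}M_{j-1})+\Gamma^{-2m}M_{j-1}\le\Gamma^mt+2\Gamma^{-m}M_{j-1}.
\]
Let $N_j=\max\{1,M_j/t\}$ and choose $m$ with $\Gamma^m\le\sqrt{N_{j-1}}<\Gamma^{m+1}$. This gives $N_j\le3\Gamma\sqrt{N_{j-1}}$. Since $N_0\le1/\epsilon$, we get
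\[
N_{j_*}\le9\Gamma^2N_0^{2^{-j_*}}\le9e\Gamma^2.
\]
Thus $|F(v)|\le9e\Gamma^2t$, and $t\le C\epsilon(\log(1/\epsilon))^{k\log_2\Gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
We work on the event of Theorem~\ref{thm:local}. Assumption (A2) gives $\rho_X(Q(x,r))\le Cr^k$ for all $x$ and $r$. Let $x\in\supp\rho_X$, and write $x=\Phi(v)$ with $v\in\supp\nu$. Let $P$ be the Taylor polynomial of $f^*$ at $x$. Take $r_0=c_0/(2C_0R)$, so that $\Phi(\D(v,r_0))\subset\D(x,\frac1{2R})$.

By Lemma~\ref{lem:hol}, the function $F=(f_\theta-P)\circ\Phi$ is holomorphic near $\D(v,r_0)$, and $|F-F(v)|\le C$ on that polydisc. It is real at real points. Since $|P-f^*|\le CR^{-\beta}$ on $Q(x,1/R)\cap\X$, Theorem~\ref{thm:local} gives, for a suitable $a$,
\[
\int_{Q(v,r_0)}\min\{F^2,1\}\,d\nu\le\epsilon^2r_0^k,\qquad\epsilon=(\log R)^a\Big[R^{-\beta}+\sqrt{R^k(u/n+\gamma)}\Big].
\]
If $\epsilon\ge\min\{\sqrt{c_0},1/e\}$, the theorem is trivial after increasing $a$. Otherwise $|F|<1$ at some point of $Q(v,r_0)$, because this cube has measure at least $c_0r_0^k$. Hence $|F|\le C'$ on $\D(v,r_0)$ for a constant $C'\ge1$. As $(F/C')^2\le\min\{F^2,1\}$ on $Q(v,r_0)$, Lemma~\ref{lem:prop} applies to $F/C'$. Finally, $F(v)=f_\theta(x)-f^*(x)$ and $\log(1/\epsilon)\le\beta\log R$.
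\end{proof}

\subsection{Upper bounds on the excess risk}

The functions $f^*$ and $\eta$ have the same sign, and $|\eta|\le|f^*|$. Therefore
\begin{equation}\label{eq:sign}
\sgn f(x)\ne\sgn\eta(x)\quad\Longrightarrow\quad|\eta(x)|\le|f(x)-f^*(x)|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Proposition~\ref{prop:stat}(i) and Theorem~\ref{thm:sup} with $u=\log^2n$ give \eqref{eq:suprate}, whose right side $t$ is less than $1$ for large $n$. On that event, \eqref{eq:sign} and (A3) give $\mathcal E(\hat f)\le C_1t^{1+q}$. The complement contributes at most $2e^{-\log^2n}$ to the expectation.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:hard}]
We may assume $n\omega\ge1$. With $u=n\omega$ and $\gamma=\omega$, the bound in Theorem~\ref{thm:sup} is at most $(1+\sqrt2)\delta/3<\delta\le1$. By \eqref{eq:sign} and (A4), $\mathcal E(\hat f)=0$ on that event. The estimate for $\omega$ follows from $R\le C\delta^{-1/\beta}\log^{a/\beta}(e/\delta)$.
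\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Let $n$ be large, and let $R_*\in\mathcal G$ satisfy $1\le R_*n^{-1/(2\beta+k)}<2$. We work on the common event of Theorems~\ref{thm:local} and~\ref{thm:sup} for $R_*$ and $u=\log^2n$. It suffices to show that $\hat R\le R_*$ outside a further event of probability $e^{-\log^2n}$. Indeed, $\hat\theta_{\hat R}$ is then $(R_*,(\log n)^\kappa/n)$-stationary by the definition of $\hat R$, and we conclude as for Theorem~\ref{thm:rates}.

Let $f$ be the output of $\hat\theta_{R_*}$. This network is $(R_*,C/n)$-stationary, so $|f-f^*|\le1$ on $\supp\rho_X$. Consider a patch $T$ at a level $R'\in\mathcal G$ with $R'\ge R_*$. Let $x_0,Q,g,A,\tau$ refer to this patch. Then $A\le C\log n$ and $\tau\le1/n$. We bound $\Rn(f)-\Rn(Tf)$ from above.

The sample points lie in $\supp\rho_X$ almost surely. At those outside $Q$ we have $|g-f|\le2G+1\le A/2$, so by Lemma~\ref{lem:exchange} they contribute at most $\tau$. We may thus assume that $Q$ meets $\supp\rho_X$. Then $|f(x_0)|\le A^2$, since $f$ is $R'$-Lipschitz.

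Apply Lemma~\ref{lem:bern} with $f^*$ in the role of $g$, with $B=0$, and with $\Psi$ consisting of the clipped functions $\overline{f_\theta-f^*}$ and $\overline{Tf_\theta-f^*}$ for $\theta\in\Theta_{R'}$ with $|f_\theta(x_0)|\le A^2$. Both are pointwise $1$-Lipschitz in $f_\theta$, so $H\le CA^{2d+1}$ by Lemma~\ref{lem:entropy}. There are at most $n^C$ patches over all levels. With $u=2\log^2n$, the lemma holds for all of them outside an event of probability $e^{-\log^2n}$. For our $f$, the clipping is inactive on $\supp\rho_X$. The upper bound for $f-f^*$ and the lower bound for $Tf-f^*$ now give
\[
\Rn(f)-\Rn(Tf)\le C\|f-f^*\|_Q^2+C(\log n)^{2d+4}/n.
\]
The window $Q$ is covered by $(C\log n)^d$ cubes of radius $1/R_*$. On each of them we apply Theorem~\ref{thm:local}, together with $\rho_X(Q(x,r))\le Cr^k$ and $R_*^{-2\beta-k}\le1/n$. For large $n$, the right side above is then at most $(\log n)^{\kappa_0}/n$. The exponent $\kappa_0$ depends only on $(d,s,M)$, because the constants from (A2) are absorbed by one more factor $\log n$. Hence $\hat\theta_{R_*}$ passes every test, and $\hat R\le R_*$.
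\end{proof}

\subsection{Lower bounds}

In this subsection $x_0$ is the center of $\X$. We fix a smooth $\chi:\R^d\to[0,1]$ which equals $1$ on $Q(0,1/2)$ and vanishes outside $Q(0,1)$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:hard}]
Let $r=C\delta^{1/\beta}\le1/4$, and let $X$ be uniform on
\[
S=\X\setminus\{x:r/2<|x-x_0|<r\}.
\]
Every point of $S$ lies in a cube of side $r/2$ contained in $S$, and the removed set has volume at most $(2r)^d$. These two facts give (A2) at radii below and above $4r$ respectively, with constants depending only on $d$.

Let $\delta'=(\Lambda')^{-1}(\delta)$, and set $f^*_+=\delta'$ and $f^*_-=\delta'(1-2\chi((x-x_0)/r))$. If $C$ is large and $\delta$ is small, both distributions satisfy (A1) and (A4). They differ only on $Q(x_0,r/2)$, where their Bayes labels are opposite. The Kullback--Leibler divergence between the laws of the two samples is at most $Cnr^d\delta^2$. By the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy}, at each point of $Q(x_0,r/2)$ the two error probabilities of any classifier sum to at least $\frac12\exp(-Cnr^d\delta^2)$. Multiply by $\delta$ and integrate.
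\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
Let $h=c_1n^{-\beta/(2\beta+d')}$, where $c_1$ will be chosen small. The other constants below do not depend on $c_1$, and $n$ is large in terms of $c_1$. Let $r=Ch^{1/\beta}$, with $C$ so large that $\eta_1=1-h\chi((x-x_0)/r)$ belongs to $\mathcal C^\beta(1)$. Let $\eta_0=0$. Suppose that, under both, the sup-norm error of $\hat f$ (or of its clipped version) is at most $h/4$ with probability greater than $1/2$.

\emph{Step 1: recovering $\eta_1$ forces $\lambda$ to be small.} By Markov's inequality, the fraction $\pi$ of negative labels is at most $Chr^d$ with probability at least $3/4$. Fix a sample for which this holds and the error is at most $h/4$. Then $\hat f\ge\eta_1-h/4$ on $\X$, and $\hat f(x_0)\le1-3h/4$.

Normalize $|(w_i,c_i)|_2=1$. Let $\mathcal V'$ be the sum of $|\alpha_i|$ over the neurons which are not affine on $\X$. For a coordinate vector $e_1$,
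\[
h\le\hat f(x_0+re_1)+\hat f(x_0-re_1)-2\hat f(x_0)\le2r\mathcal V'.
\]
These neurons satisfy $|c_i|\le|w_i|_1$, hence $c_i^2\le d/(d+1)$. It follows that $1-h/4\le\hat f(0)\le\mathcal V(\hat\theta)-c\mathcal V'$. As $r\to0$, we obtain $\mathcal V(\hat\theta)\ge1+ch/r$.

The constant function $1$ has $\mathcal V=1$ and mean squared error $4\pi$. The mean squared error of $\hat f$ is at least $\pi(2-5h/4)^2\ge4\pi-5h\pi$. Optimality gives $c\lambda h/r\le5h\pi$, so
\begin{equation}\label{eq:lam}
\lambda\le Chr^{d+1}.
\end{equation}

\emph{Step 2: such a $\lambda$ overfits under $\eta_0$.} Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product. The estimator maximizes
\[
\mathcal S(\theta)=2\langle y,f_\theta\rangle_n-\|f_\theta\|_n^2-\lambda\mathcal V(\theta).
\]
Optimality under rescaling of $\alpha$ gives $\mathcal S(\hat\theta)=\|\hat f\|_n^2$. So $\max\mathcal S\le h^2/16$ with probability greater than $1/2$. We construct a better network.

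Split $\X$ into $J=m^d$ equal cubes, where $m=\lceil(C_2nh^2)^{1/d}\rceil$ and $C_2$ is chosen below. Then $J\to\infty$ and $J=o(n)$. Let $\psi_j$ be the pyramid function of height $1$ on the $j$-th cube. For $\varsigma\in\{\pm1\}^J$, the function $g_\varsigma=\sum_j\varsigma_j\psi_j$ is bounded by $1$ and is $2m$-Lipschitz.

Put $S_j=\sum_iy_i\psi_j(x_i)$. We have $\E S_j^2\ge cn/J$ and $\E S_j^4\le4(n/J)^2$, so $\E|S_j|\ge c\sqrt{n/J}$ by H\"older's inequality. The variance of $\sum_j|S_j|$ is $\mathcal O(n)$ by bounded differences. Hence there is $c_2=c_2(d)\in(0,1]$ such that, with probability tending to one,
\[
\max_\varsigma\langle y,g_\varsigma\rangle_n=\frac1n\sum_j|S_j|\ge2c_2\sqrt{J/n}.
\]

By \cite[Theorem 2]{YZ}, after rescaling the domain, every $1$-Lipschitz function on $\X$ bounded by $1$ is uniformly within $C\max\{W_1^{-1/d},V^{-2/(d+1)}\}$ of a network with $W_1$ neurons and $\mathcal V\le V$. Apply this to $g_\varsigma/(2m)$. We obtain deterministic networks $F_\varsigma$ with at most $CJ\le n$ neurons, $\mathcal V\le Cm^{(d+3)/2}$, and $|F_\varsigma-g_\varsigma|\le c_2/2$. By Hoeffding's inequality,
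\[
\Prob\Big(\max_\varsigma|\langle y,F_\varsigma-g_\varsigma\rangle_n|>c_2\sqrt{J/n}\Big)\le2^{J+1}e^{-2J}\to0.
\]
Take $C_2=9/c_2^2$. With probability tending to one, some $\varsigma$ then satisfies $\langle y,F_\varsigma\rangle_n\ge3h$. By \eqref{eq:lam} and $|F_\varsigma|\le2$, the network $hF_\varsigma$ has
\[
\mathcal S\ge6h^2-4h^2-Ch^2r^{d+1}m^{(d+3)/2}.
\]
Finally,
\[
r^{d+1}m^{(d+3)/2}\le C\big(nh^{2+d'/\beta}\big)^{(d+3)/(2d)}=C\big(c_1^{2+d'/\beta}\big)^{(d+3)/(2d)}.
\]
For small $c_1$ we get $\max\mathcal S\ge h^2$ with probability tending to one, a contradiction.
\end{proof}

\end{document}
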